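# Generic Hausdorff Convergence of Minimal Sets for Star-Shaped Vector Optimization Problems in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $K\neq\{0\}$ be a pointed, closed, and convex cone in a separable Banach space, and let $C$ be a closed, bounded, and convex set such that $C+K$ has interior points. We show that the closed bounded sets with $C$ in their kernel are stable, apart from a $\sigma$-porous family: under perturbations in this class that have the generalized domination property, the whole minimal set converges in the Hausdorff distance. No compactness of the sets or of a base of the cone is needed. If $K$ has interior points, sets with a linear rate of convergence are dense among the bounded star-shaped sets. Among convex sets, the stable ones need not be dense.

## 1. Introduction

The data of a vector optimization problem are rarely exact, so one wants to know whether the minimal sets of approximating sets $A_n$ converge to the minimal set of their limit $A$. Attouch and Riahi [1] and Luc et al. [2] studied this question by means of set convergence. Bednarczuk [3, 4] derived lower, Hausdorff, and Hölder continuity of minimal points from strict minimality and containment conditions. Miglierina and Molho [5] proved convergence theorems for convex sets. Han [6] obtained a Lipschitz estimate for weakly minimal sets under cone sequential compactness, in a distance that compares two sets only after the cone has been added to them.

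Hu [7] replaced convexity by star-shapedness. The results of [7] give lower convergence at those minimal points of $A$ that are limits of kernel points of $A_n$, and there may be no such point. They require a weakly compact base of the cone or strict minimality of the point, and uniformity is obtained only on relatively compact sets. Some restriction is unavoidable. For a suitable cone, a closed bounded convex subset of $\ell^2$ can have a minimal point but no strictly minimal one [8]. Upper convergence fails already for a horizontal segment in the plane with its usual order.

This leaves the question whether instability is the rule or the exception. For compact feasible sets and finitely many objectives, generic stability has been derived from Fort's theorem [9]; see [10, 11]. Without compactness, Rocca [12] proved density and, for convex problems, genericity of well-posedness at one efficient point. We know of no published result of this kind for the whole minimal set.

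We answer the question for star-shaped problems. Let $K\ne\{0\}$ be any pointed, closed, and convex cone in a separable Banach space, or the positive cone of $\ell^\infty$ or $L^\infty[0,1]$. Consider the closed bounded sets whose kernel contains a fixed closed bounded convex set $C$ with $\operatorname{int}(C+K)\neq\emptyset$. One may take for $C$ a ball, or a single point if $\operatorname{int}K\ne\emptyset$. Perturbed sets are required to have a weak form of the domination property and, when $\operatorname{int}K=\emptyset$, to keep $C$ in their kernel. We prove the following.

1. Outside a $\sigma$-porous family, the whole minimal set is continuous in the Hausdorff distance (Theorem 14).
2. For each $\theta>0$ and a dense family of sets, a perturbation of size $s$ moves the minimal set by $O(s|\log s|^{1+\theta})$ (Theorem 16).
3. If $\operatorname{int}K\neq\emptyset$ and $C$ is a point, the optimal rate $O(s)$ holds on a dense family (Theorem 17).

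Example 19 gives a cone in $\ell^1$ and a nonempty open family of convex sets none of which is stable. Thus small star-shaped changes can stabilize problems that no small convex change can.

The proofs rest on the selection of a set of points that are uniformly incomparable and almost dominate a given set. For finite sets this is the semikernel argument of Chvátal and Lovász [13]; such sets were used to represent Pareto sets by Bazgan et al. [14]. That argument fails in the presence of infinite descending chains. We destroy these chains by moving each point in a new direction, a device related to Schachermayer's renormings [15].

## 2. Preliminaries and Notations

Throughout, $X$ is a real Banach space, $\mathscr B_\rho$ is the closed ball of radius $\rho$ about $0$, and $K\neq\{0\}$ is a pointed, closed, and convex cone. We write $y\le x$ if $x-y\in K$. Let $e(A,B)=\sup_{a\in A}d(a,B)$ and $H(A,B)=\max\{e(A,B),e(B,A)\}$. Put
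$$P=\{f\in X^*:\|f\|\le1,\ f\ge0\text{ on }K\},\qquad q(x)=d(x,K)=\max_{f\in P}(-f(x)).\tag{1}$$
The function $q$ is sublinear, $q\le\|\cdot\|$, and $q(x-y)$ measures the failure of $y\le x$. If $\operatorname{int}K\ne\emptyset$, we fix $k_0$ with $k_0+\mathscr B_1\subset\operatorname{int}K$ and put $\Lambda=\|k_0\|\ge1$. Otherwise $\Lambda=1$.

**Definition 1.** We write $a\in\operatorname{Min}A$ if $A\cap(a-K)=\{a\}$. For $\epsilon,\eta>0$, let
$$S_{\epsilon,\eta}(A)=\{z\in A:\ \|y-z\|\le\epsilon\text{ whenever }y\in A\text{ and }q(z-y)\le\eta\}.$$
The set of strictly minimal points [3] is $\operatorname{StMin}A=\bigcap_\epsilon\bigcup_\eta S_{\epsilon,\eta}(A)\subset\operatorname{Min}A$.

**Definition 2.** A set $A$ has the generalized domination property (GDP) [7] if $A\subset\operatorname{cl}\operatorname{Min}A+K$. It has the approximate domination property (ADP) if $A\subset\operatorname{cl}(\operatorname{Min}A+K)$.

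**Remark 3.** GDP implies ADP. Both hold for all closed bounded sets when bounded decreasing sequences converge (see [16]), as they do in $L^p$, $1\le p<\infty$.

**Definition 4.** The kernel $\ker A$ consists of the points $v\in A$ with $[v,a]\subset A$ for all $a\in A$. A nonempty set is star-shaped if its kernel is nonempty. We fix a closed, bounded, and convex set $C$ with $\operatorname{int}(C+K)\neq\emptyset$ and let $\mathcal S(C)$ be the family of closed bounded sets $A$ with $C\subset\ker A$.

Hausdorff limits keep $C$ in the kernel (compare [7, Proposition 8]), so $(\mathcal S(C),H)$ is complete. A family $\mathcal P\subset\mathcal S(C)$ is *porous* if there are $\alpha,\delta_0>0$ such that, for $A\in\mathcal P$ and $0<\delta\le\delta_0$, some open ball of radius $\alpha\delta$ with center within $\delta$ of $A$ misses $\mathcal P$. A countable union of porous families is *$\sigma$-porous*. Its complement contains a dense $G_\delta$ set.

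**Definition 5.** A set $B\subset X$ is a *regular perturbation* if it has ADP and either $\operatorname{int}K\neq\emptyset$ or $C\subset\ker B$. A set $A\in\mathcal S(C)$ is *stable* if $\operatorname{Min}A\ne\emptyset$ and, whenever $H(A_n,A)\to0$,

(i) $e(\operatorname{Min}A,\operatorname{Min}A_n)\to0$ if all $A_n$ have ADP;

(ii) $H(\operatorname{Min}A,\operatorname{Min}A_n)\to0$ if all $A_n$ are regular perturbations.

When $\operatorname{int}K\neq\emptyset$, stability does not depend on $C$.

**Definition 6.** The pair $(X,K)$ is *admissible* if $P$ is norm compact or the following condition holds, where $\operatorname{dens}X$ is the least cardinality of a dense subset of $X$.

(J) There are $f\in P$ and $c\in(0,2)$ such that, for all $\tau>0$ and all $S\subset X$ with $|S|<\operatorname{dens}X$, some $g\in P$ satisfies $\|g-f\|>c$ and $|g-f|\le\tau$ on $S$.

**Proposition 7.** *If $X$ is separable, then $(X,K)$ is admissible for every $K$. The spaces $\ell^\infty$ and $L^\infty[0,1]$ with their positive cones are admissible.*

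*Proof.* Let $X$ be separable and $P$ not norm compact. Since $P$ is weak\* sequentially compact, it contains a weak\* convergent sequence that stays at a positive distance from its limit $f$. The sets $S$ in (J) are finite, so (J) holds.

The other two spaces have density $\mathfrak c=2^{\aleph_0}$. An independent family of $\mathfrak c$ subsets of $\mathbb N$ gives $\pm1$-valued elements $r_\alpha$, $\alpha<\mathfrak c$, in which every finite sign pattern occurs. (For $L^\infty$, use a countable partition of $[0,1]$ into intervals.) Averaging over sign patterns defines a positive functional on the unital algebra they generate. It extends to $f\in P$ with $f(1)=1$, $f(r_\alpha)=0$, and $f(r_\alpha r_\beta)=0$ for $\alpha\ne\beta$.

By Bessel's inequality, for each $x$ we have $f(xr_\alpha)\ne0$ for only countably many $\alpha$. If $|S|<\mathfrak c$, choose $\alpha$ with $f(xr_\alpha)=0$ for all $x\in S$. Then $g(x)=f((1+r_\alpha)x)$ belongs to $P$, agrees with $f$ on $S$, and has $(g-f)(r_\alpha)=1$. □

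After a translation and a dilation we may assume that
$$\mathscr B_1\subset C+K.\tag{2}$$
For a bounded set $A$ with $C\subset\ker A$, not necessarily closed, put
$$p_A(x)=\inf\{t>0:x\in t(A+K)\},\qquad W_\eta(A)=\{x\in A:p_A(x)\ge1-\eta\}.$$

**Lemma 8.** *The function $p_A$ is positively homogeneous, and $\{p_A<1\}\subset A+K\subset\{p_A\le1\}$. Moreover, for $s\ge0$ and $\eta>0$:*

(i) *$p_A(x+sv)\le p_A(x)+s$ for $v\in\ker A$, and $p_A(x)\le p_A(y)+q(x-y)$;*

(ii) *$A+K+\mathscr B_s\subset(1+s)(A+K)$;*

(iii) *$p_A=1$ on $\operatorname{Min}A$;*

(iv) *$A\subset W_\eta(A)+K+\mathscr B_\eta$.*

*Proof.* For $t>0$ we have $t(A+K)+s(\ker A+K)\subset(t+s)(A+K)$. Together with (2), this gives the first assertions, (i), and (ii).

Fix $k\in K\setminus\{0\}$. If $p_A(x)<1$, then $x-tk\in A+K$ for some $t>0$, so $x$ is not minimal. This proves (iii).

Since $A$ is bounded and $-k\notin K$, we have $p_A(-k)>0$. Hence, for $a\in A$, some $u=a-tk$ with $t\ge0$ has $p_A(u)=1$. For $0<\lambda<1$ there is $x\in A$ with $x\le\lambda u$. Then $p_A(x)\ge\lambda$ and $a\in x+K+(1-\lambda)u$. Taking $\lambda$ near $1$ gives (iv). □

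**Definition 9.** A bounded set $A$ with $C\subset\ker A$ is *$(\epsilon,\eta)$-tame* if $W_\eta(A)\subset S_{\epsilon,\eta}(A)+\mathscr B_\epsilon$. This property survives increasing $\epsilon$ or decreasing $\eta$. The set is *tame* if for each $\epsilon>0$ it is $(\epsilon,\eta)$-tame for some $\eta>0$.

## 3. Main Results

We first show that $(\epsilon,\eta)$-tameness passes to nearby sets and that tameness implies stability.

**Proposition 10.** *Let $A$ be $(\epsilon,\eta)$-tame, $C\subset\ker B$, and $H(A,B)<\eta/4$. Then $B$ is $(\epsilon+\eta/2,\eta/2)$-tame.*

*Proof.* Put $s=\eta/4$. By Lemma 8(ii), $p_B\le(1+s)p_A$, so $p_A\ge p_B-s$ on $B$. Thus each $x'\in W_{\eta/2}(B)$ is within $s$ of a point of $W_\eta(A)$, and hence within $\epsilon+s$ of some $z\in S_{\epsilon,\eta}(A)$. Take $z'\in B$ within $s$ of $z$. Then $\|x'-z'\|\le\epsilon+2s$.

If $y'\in B$ and $q(z'-y')\le\eta/2$, take $y\in A$ within $s$ of $y'$. Then $q(z-y)\le\eta$, whence $\|y'-z'\|\le\epsilon+2s$. □

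**Proposition 11.** *Let $A\in\mathcal S(C)$ be tame.*

(i) *We have $A\subset\operatorname{cl}(\operatorname{StMin}A+K)$ and $\operatorname{Min}A\subset\operatorname{cl}\operatorname{StMin}A$. If $\operatorname{int}K\ne\emptyset$, then $A$ has GDP.*

(ii) *Let $A$ be $(\epsilon,\eta)$-tame, let $B$ have ADP, and let $H(A,B)<\eta/(2\Lambda)$. Then $e(\operatorname{Min}A,\operatorname{Min}B)\le2\epsilon+\eta$. If $B$ is a regular perturbation, then $H(\operatorname{Min}A,\operatorname{Min}B)\le2\epsilon+\eta$.*

*In particular, $A$ is stable.*

*Proof.* (i) Let $z_0\in A$ and $\eta_0>0$. Given $z_j$ and $\eta_j$, put $\epsilon_{j+1}=\eta_j/4$ and choose $\eta_{j+1}\le\epsilon_{j+1}$ such that $A$ is $(\epsilon_{j+1},\eta_{j+1})$-tame. Lemma 8(iv) gives $z_{j+1}\in S_{\epsilon_{j+1},\eta_{j+1}}(A)$ with $q(z_j-z_{j+1})\le\eta_j/2$.

The sets $T_j=\{y\in A:q(z_j-y)\le\eta_j\}$ are closed and nonempty, their diameters tend to $0$, and $q(z_j-y)\le3\eta_j/4$ on $T_{j+1}$. They therefore have a common point $z$. If $y\in A$ and $q(z-y)\le\eta_j/4$, then $y\in T_j$. Thus $z\in\operatorname{StMin}A$, and $q(z_0-z)\le\eta_0$. This proves the first inclusion.

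It follows that every point of $S_{\epsilon,\eta}(A)$ is within $\epsilon$ of a strictly minimal point. Hence, if $A$ is $(\epsilon,\eta)$-tame,
$$W_\eta(A)\subset\operatorname{StMin}A+\mathscr B_{2\epsilon}.\tag{3}$$
So every $a\in A$ with $p_A(a)=1$, and in particular every minimal point, lies in $\operatorname{cl}\operatorname{StMin}A$. If $\operatorname{int}K\neq\emptyset$ and $p_A(a)<1$, then for small $t>0$ we have $a-tk_0\in A+K\subset\operatorname{StMin}A+K+\mathscr B_t$. Thus $a\in\operatorname{StMin}A+K$, and GDP follows.

(ii) Put $s=\eta/(2\Lambda)$. A point $x\in\operatorname{Min}A$ is within $\epsilon$ of some $z\in S_{\epsilon,\eta}(A)$. By ADP, there is $b\in\operatorname{Min}B$ with $q(z-b)<s$. Take $y\in A$ within $s$ of $b$. Then $q(z-y)\le\eta$, so $\|b-x\|\le2\epsilon+s$.

Now let $B$ be regular and $b\in\operatorname{Min}B$. We claim that $p_A(b)\ge1-s\Lambda$. If $C\subset\ker B$, this follows from $1=p_B(b)\le(1+s)p_A(b)$. If $\operatorname{int}K\ne\emptyset$ and the claim fails, then $b-sk_0\in A+K\subset B+K+\mathscr B_s$. Hence $b\in B+\operatorname{int}K$, contrary to minimality. So $b$ is within $s$ of a point of $W_\eta(A)$, and (3) applies. □

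The next proposition is the selection principle described in the introduction. For a convex set $Q$, write $[Q,w]=\operatorname{conv}(Q\cup\{w\})$.

**Proposition 12.** *Let $(X,K)$ be admissible and $M,h>0$. There is $\nu\in(0,1]$ with the following property. Assume that $\gamma>0$, that $Q$ and $E$ are nonempty, and that*

(i) *$Q$ is convex and $Q\cup(E+\mathscr B_\gamma)\subset\mathscr B_M$;*

(ii) *$d(x,Q+K)\ge h$ for all $x\in E+\mathscr B_\gamma$.*

*Then there is $D\subset E+\mathscr B_\gamma$, finite if $P$ is norm compact, such that*
$$E\subset\bigcup_{w\in D}[Q,w]+K+\mathscr B_{4\gamma},\tag{4}$$
$$d(w,[Q,w']+K)\ge\nu\gamma\quad\text{for distinct }w,w'\in D.\tag{5}$$

*Proof.* Put $\sigma(x,y)=d(y,[Q,x]+K)$. Then $\sigma(x,y)\le q(y-x)$. Also $\sigma(x,z)\le\sigma(x,y)+\sigma(y,z)$, because a convex set containing $Q$ and $y$ contains $[Q,y]$. If $P$ is compact, let $\nu=1$. Otherwise take $f,c$ from (J) and let $\nu=c/(4(1+2M/h))$.

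Enumerate a dense subset of $E$ as $\{a_\alpha:\alpha<\operatorname{dens}X\}$ and select points recursively. At stage $\alpha$, select nothing if some earlier selected point $w_\beta$ has $\sigma(w_\beta,a_\alpha)\le2\gamma$. Otherwise select $w_\alpha$ as follows.

If $P$ is compact, put $w_\alpha=a_\alpha$. If not, apply (J) with $\tau=c\gamma/4$ to the set consisting of $a_\alpha$ and the earlier selected points. We obtain $g_\alpha\in P$ and $v\in\mathscr B_1$ with $(g_\alpha-f)(v)>c$, and we put $w_\alpha=a_\alpha+\gamma v$. In this case,
$$(g_\alpha-f)(w_\alpha-w_\beta)\ge c\gamma/2\quad\text{for }\beta<\alpha.\tag{6}$$

For distinct selected points, write $w'\prec w$ if $\sigma(w',w)<\nu\gamma$. Since $\sigma(w_\beta,w_\alpha)>\gamma$ for $\beta<\alpha$, the relation $w'\prec w$ forces $w'$ to be selected later than $w$. We claim that there is no infinite descending chain for $\prec$.

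(I) Let $P$ be compact. By the Arzelà–Ascoli theorem, $\mathscr B_M$ is totally bounded for the seminorm $\max_{g\in P}|g(\cdot)|$. By (1), the selected points are $\gamma$-separated in this seminorm. So there are finitely many of them, and the claim follows.

(II) Let $P$ be noncompact and $w_\alpha\prec w_\beta$. Write
$$w_\beta=(1-\lambda)w_\alpha+\lambda u+k+b,\qquad\lambda\in[0,1],\ u\in Q,\ k\in K,\ \|b\|<\nu\gamma.$$
Then $g_\alpha(w_\alpha-w_\beta)\le2M\lambda+\nu\gamma$, and (6) gives
$$f(w_\alpha)-f(w_\beta)\le2M\lambda+\nu\gamma-c\gamma/2.$$
The function $\psi=d(\cdot,Q+K)$ satisfies $\psi(w_\beta)\le(1-\lambda)\psi(w_\alpha)+\nu\gamma$. By (ii),
$$\psi(w_\alpha)-\psi(w_\beta)\ge\lambda h-\nu\gamma.$$
Hence $\Phi=f-(2M/h)\psi$ satisfies $\Phi(w_\alpha)\le\Phi(w_\beta)-c\gamma/4$. Since $\Phi$ is bounded on $\mathscr B_M$, the claim follows.

We now use the construction of von Neumann and Morgenstern [17]. By well-founded recursion, put a selected point $w$ into $D$ if and only if no $w'\prec w$ belongs to $D$. Then (5) holds, and each selected $w$ has some $w'\in D$ with $\sigma(w',w)<\gamma$. So each $a_\alpha$ has some $w'\in D$ with $\sigma(w',a_\alpha)<3\gamma$. Density gives (4). □

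We use these points as the tips of spikes attached to a given set.

**Proposition 13.** *Let $(X,K)$ be admissible, $R\ge1$, and $h>0$. There is $L=L(R,h)\ge12$ with the following property. Assume that $0<\kappa\le1$, $0<\gamma\le1/12$, and*

(i) *$Q\supset C$ is convex and $A\subset\mathscr B_R$;*

(ii) *$Q+\mathscr B_\kappa\subset\ker A$ and $Q+\mathscr B_h\subset A+K$.*

*Then there is an $(L\gamma/\kappa,\gamma/L)$-tame set $A'\supset A$ with $Q\subset\ker A'$ and $H(A,A')\le L\gamma$.*

*Proof.* Write $p=p_A$ and $E=(1+12\gamma)W_\gamma(A)$. On $E+\mathscr B_\gamma$ we have
$$1+9\gamma\le p\le1+13\gamma.\tag{7}$$
These points lie outside $A+K$, so their distance from $Q+K$ is at least $h$. Apply Proposition 12 with $M=3R$ and put
$$A'=A\cup\bigcup_{w\in D}[Q,w].$$
Then $Q\subset\ker A'$. Each $w\in D$ is within $13R\gamma$ of a point of $A$. Since $Q\subset\ker A$, it follows that $H(A,A')\le13R\gamma$.

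Suppose that $y=(1-\lambda)w+\lambda u$, with $w\in D$, $u\in Q$, $\lambda\in[0,1]$, and $p(y)>1$. Since $(1+\kappa/R)u\in\ker A$, Lemma 8(i) gives
$$1<p(y)\le(1-\lambda)p(w)+\frac{\lambda}{1+\kappa/R}\le1+13\gamma-\frac{\lambda\kappa}{2R}.$$
As $\|w-u\|\le4R$, we conclude that
$$y\in[Q,w],\ p(y)>1\quad\Longrightarrow\quad\|y-w\|\le\epsilon:=104R^2\gamma/\kappa.\tag{8}$$

By Lemma 8(iv) and (4),
$$(1+12\gamma)A\subset E+K+\mathscr B_{2\gamma}\subset A'+K+\mathscr B_{6\gamma}.$$
Lemma 8(ii) now yields $p_{A'}\le\frac{1+6\gamma}{1+12\gamma}\,p\le(1-3\gamma)p$. Thus $p>1$ on $W_\gamma(A')$, and (8) gives $W_\gamma(A')\subset D+\mathscr B_\epsilon$.

Finally, let $w\in D$, $y\in A'$, and $q(w-y)\le\nu\gamma/2$. By (7), $p(y)>1$, so $y\in[Q,w']$ for some $w'\in D$. By (5), $w'=w$, and (8) gives $\|y-w\|\le\epsilon$. Hence $D\subset S_{\epsilon,\nu\gamma/2}(A')$. Take $L=\max\{104R^2,2/\nu\}$. □

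**Theorem 14.** *Assume that*

(i) *$X$ is separable or, more generally, $(X,K)$ is admissible;*

(ii) *$C$ is closed, bounded, and convex, and $\operatorname{int}(C+K)\ne\emptyset$.*

*Then every $A\in\mathcal S(C)$ outside a $\sigma$-porous family is stable, has ADP, and satisfies $\operatorname{Min}A\subset\operatorname{cl}\operatorname{StMin}A$. If $\operatorname{int}K\neq\emptyset$, these sets also have GDP.*

*Proof.* Let $\mathcal P_0$ consist of the sets $A\in\mathcal S(C)$ such that $C+\mathscr B_h\not\subset A+K$ for every $h>0$. For $n\ge1$, let $\mathcal P_n$ consist of those $A\subset\mathscr B_n$ with $C+\mathscr B_{1/n}\subset A+K$ that are not $(1/n,\eta)$-tame for any $\eta$. A set outside all these families is tame. By Proposition 11, it suffices to show that each family is porous. Let $0<\delta\le1$.

Let $A\in\mathcal P_0$. Choose $R_0$ with $C+\mathscr B_1\subset\mathscr B_{R_0}$ and put $s=\delta/(4R_0)$. Suppose that $B\in\mathcal S(C)$ and $H(B,\operatorname{cl}(A+\mathscr B_\delta))<s$. For $x\in C+\mathscr B_{\delta/2}$,
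$$(1+2s)x\in C+\mathscr B_\delta\subset B+\mathscr B_s\subset(1+s)(B+K).$$
Thus $p_B(x)<1$ and $x\in B+K$. Hence $B\notin\mathcal P_0$, and $\mathcal P_0$ is porous.

Let $A\in\mathcal P_n$ and $L=L(n+1,1/n)$. Apply Proposition 13 to $A+\mathscr B_\delta$, with $Q=C$, $\kappa=\delta$, and $\gamma=\delta/(2nL)$. We obtain a $(1/(2n),\gamma/L)$-tame set $A'$ with $H(A,A')\le2\delta$. By Proposition 10, the open ball about $\operatorname{cl}A'$ of radius $\gamma/(4L)=\delta/(8nL^2)$ misses $\mathcal P_n$. So $\mathcal P_n$ is porous. □

**Remark 15.** Suppose that star-shaped sets $A_n$ converge to a bounded set $A$ in the sense of Attouch–Wets. For a large fixed $\rho$, the sets $A_n$ eventually meet $\mathscr B_\rho$ and miss its boundary. Being connected, they lie in $\mathscr B_\rho$, and so $H(A_n,A)\to0$. If $A$ is stable and the $A_n$ have GDP, the uniform lower convergence of [7, Theorem 24] therefore holds on all of $\operatorname{Min}A$. The restriction to limits of kernel points and the compactness assumption are not needed.

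Repeating the construction at every scale gives a rate whose form depends neither on the space nor on the cone.

**Theorem 16.** *Under the assumptions of Theorem 14, let $\theta>0$. The sets $A^*\in\mathcal S(C)$ with the following property are dense: $A^*$ is stable, and there is $L^*>0$ such that*
$$H(\operatorname{Min}B,\operatorname{Min}A^*)\le L^*s|\log s|^{1+\theta}\tag{9}$$
*for all $s\in(0,1/2]$ and all regular perturbations $B$ with $H(B,A^*)\le s$.*

*Proof.* Let $A\in\mathcal S(C)$, $0<\delta\le1$, and $A_0=A+\mathscr B_{2\delta}$. Choose $R$ with $A_0\subset\mathscr B_{R-1}$ and let $L=L(R,\delta)$. Let $\kappa_j$, $j\ge1$, be proportional to $j^{-1-\theta}$, with $\sum_j\kappa_j=\delta$. Put
$$t_j=\sum_{i>j}\kappa_i,\qquad Q_j=C+\mathscr B_{t_j},\qquad\gamma_j=\delta(10L^2)^{-j}.$$
Obtain $A_j$ from $A_{j-1}$ by Proposition 13, with $Q_j$, $\kappa_j$, and $\gamma_j$. Its assumptions hold by induction, since
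$$Q_j+\mathscr B_{\kappa_j}=Q_{j-1}\subset\ker A_{j-1},\qquad Q_j+\mathscr B_\delta\subset A_0\subset A_{j-1},\qquad\sum_{j\ge1}L\gamma_j\le\delta.$$

The set $A^*=\operatorname{cl}\bigcup_jA_j$ belongs to $\mathcal S(C)$. It satisfies $H(A,A^*)\le3\delta$ and $H(A_j,A^*)<\gamma_j/(4L)$. By Proposition 10, it is $(2L\gamma_j/\kappa_j,\gamma_j/(2L))$-tame for every $j\ge1$, and hence tame.

For small $s$, let $j$ be the largest index with $s<\gamma_j/(4L\Lambda)$. Then $\gamma_j=O(s)$ and $j=O(|\log s|)$, so Proposition 11 gives (9). The remaining values of $s$ are covered by increasing $L^*$, because $A^*$ is bounded. □

If the cone has interior points and only one kernel point is prescribed, the logarithm can be removed.

**Theorem 17.** *Assume that*

(i) *$(X,K)$ is admissible and $\operatorname{int}K\neq\emptyset$;*

(ii) *$A$ is bounded and $a_0\in\ker A$.*

*Then there are closed sets $A^*$ with GDP and with $a_0\in\ker A^*$, arbitrarily close to $A$ in the Hausdorff distance, each of which has a constant $L^*$ such that*
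$$H(\operatorname{Min}B,\operatorname{Min}A^*)\le L^*H(B,A^*)\tag{10}$$
*for every nonempty bounded set $B$ with ADP.*

*Proof.* Translate so that $a_0=0$. We take $C=\{0\}$, so the origin required in (2) is now the point $k_0$.

We construct a set $D$ and put $Z=\bigcup_{w\in D}[0,w]$. In Steps 2–4 the points of $D$ are moved, each time by a uniformly small amount. The constants of each step are chosen so that its inequalities survive all sufficiently small further moves, and the later moves are taken that small.

*Step 1: the initial segments.* Fix $\delta\in(0,1]$. The set $E=\{x\in A-\delta k_0:q(x)\ge\delta/4\}$ contains $-\delta k_0$. Apply Proposition 12 with $Q=\{0\}$ and $\gamma=\delta/16$. The points of $A-\delta k_0$ outside $E$ lie in $K+\mathscr B_{\delta/4}$, so
$$A-\delta k_0\subset Z+K+\mathscr B_{\delta/4}.$$
Since $\delta k_0+\mathscr B_\delta\subset K$, there are $\eta_0,M>0$ such that, even after small moves,
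$$A+\mathscr B_{\eta_0}\subset Z+K,\qquad q(w)\ge\eta_0,\qquad\|w\|\le M,\qquad d(w,[0,w']+K)\ge\eta_0\tag{11}$$
for all $w\in D$ and $w'\in D\setminus\{w\}$. Star-shapedness of $A$ gives $H(A,A\cup Z)\le2\Lambda\delta$. Put $t_0=\eta_0/(4M)$.

*Step 2: two kinds of segments.* Take a small $s>0$ and replace $w$ by $w-2sk_0$ whenever $q(-w)<s$. For some $\eta_1>0$, each $w\in D$ is then either *steep*, meaning $-w+\mathscr B_{\eta_1}\subset K$, or *flat*, meaning $q(-w)\ge\eta_1$.

*Step 3: ranks.* Give the steep points rank $0$. We shall give the flat points positive integer ranks and find $\eta_2>0$ such that, for distinct flat $w,w'$ and $t,t'\in[t_0,1]$,
$$q(tw-t'w')\le\eta_2\quad\Longrightarrow\quad\operatorname{rank}w'<\operatorname{rank}w.\tag{12}$$

Suppose first that $P$ is not compact. Take $f,c$ from (J), a small $s\in(0,1]$, and $\tau>0$ with
$$\omega:=t_0(sc^2/4-2\tau)-\tau>0.$$
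Well-order $D$ in type at most $\operatorname{dens}X$ and move its points recursively. At $w$, apply (J) to $w$ and the points already moved. This gives $g\in P$ and $v\in\mathscr B_1$ with $(g-f)(v)>c$. Apply (J) again, with $v$ added to these points, to get $g'\in P$ and $v'\in\mathscr B_1$ with $(g'-f)(v')>c$. Replace $w$ by $w+s(v-\frac c4v')$. The new point satisfies
$$(g-f)(w)\ge sc/2-\tau,\qquad(g'-f)(w)\le2\tau-sc^2/4.$$

Let $x=tw$ and $y=t'w'$, with $w,w',t,t'$ as in (12). Let $\hat g$ be the functional $g$ of $w'$ if $w'$ comes later than $w$, and the functional $g'$ of $w$ otherwise. Then $(\hat g-f)(y-x)\ge\omega$, and (1) gives
$$f(y)\le f(x)+q(x-y)-\omega.$$
Put $\mu=\eta_1/(2M)$ and
$$\Theta(z)=\frac{q(-z)+\mu f(z)}{q(z)}.$$
This function is constant on rays, and it is positive and bounded on the flat points. If $\zeta=q(x-y)<t_0\eta_0$, then
$$\Theta(w')=\Theta(y)\le\frac{q(-x)+\mu f(x)+(1+\mu)\zeta-\mu\omega}{q(x)-\zeta}.\tag{13}$$
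Here $t_0\eta_0\le q(x)\le M$ and $\|x\|\le M$. So the right side is at most $\Theta(w)-\mu\omega/(2M)$ once $\zeta$ is below a fixed positive number. Thus (12) holds with $\operatorname{rank}w=1+\lfloor2M\Theta(w)/(\mu\omega)\rfloor$.

If $P$ is compact, then $D$ is finite and (13) holds with $f=0$ and $\omega=0$. For flat $w$, the function $\Theta(w+sk_0)$ is strictly increasing near $s=0$. Small moves therefore make the values $\Theta(w)$ distinct. Ranking the flat points by these values gives (12).

In both cases the ranks are kept fixed from now on.

*Step 4: transversality.* Fix a small $s_0>0$ and put $N=5/s_0$. Every nonincreasing function $\varphi:\mathbb R\to[0,1]$ has a point $s\in[0,s_0]$ with
$$\varphi(s-u)-\varphi(s+u)\le Nu\quad\text{for all }u>0.$$
Otherwise $[0,s_0]$ is covered by open intervals $(s-u,s+u)$ that violate this inequality. A minimal finite subcover splits into two families of pairwise disjoint intervals. Summing the decrements of $\varphi$ gives $2\ge Ns_0/2$, which is false.

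Treat the flat points in order of increasing rank. For such a point $w$, let $Z_w$ be the union of $\{0\}$ and the segments of lower rank, which are already final. The set $Z_w+K$ is star-shaped about $0$, and
$$\varphi_w(s)=\sup\{t\in[0,1]:t(w-sk_0)\in Z_w+K\}$$
is nonincreasing. After replacing $w$ by $w-sk_0$ for a suitable $s\in[0,s_0]$, we have
$$\varphi_w(-u)-\varphi_w(u)\le Nu\quad\text{for all }u>0.\tag{14}$$

*Step 5: linear tameness.* Put $A'=A\cup Z$. Let $u>0$ be small, and let $x\in A'$ satisfy
$$x-uk_0\notin A'+K.\tag{15}$$
Below, the required smallness of $u$ and the implied constants do not depend on $x$. By (11), $x\notin A+K+\mathscr B_{\eta_0/2}$. Since $0\in A$, we have $x=tw$ with $w\in D$ and $t\ge t_0$. We choose a point $z=t_1w$ as follows.

If $w$ is steep, then $x+\mathscr B_{(1-t)\eta_1}\subset w+K$. So (15) gives $(1-t)\eta_1<u\Lambda$. Take $t_1=1$.

If $w$ is flat, then (15) gives $t\ge\varphi_w(u/t)\ge\varphi_w(u/t_0)$. Take $t_1=\min\{1,t+2Nu/t_0\}$. If $t_1<1$, then $t_1>\varphi_w(-u/t_0)$ by (14). In that case $z+uk_0\notin Z_w+K$, and hence
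$$d(z,Z_w+K)\ge u.\tag{16}$$

In both cases $\|z-x\|=O(u)$. Now let $y\in A'$ and $q(z-y)\le u/2$. Then $q(x-y)=O(u)$, so $y\notin A+\mathscr B_{\eta_0/4}$. Thus $y=t'w'$ with $w'\in D$ and $t'\ge t_0$.

Suppose that $w'\neq w$. If $t_1=1$, this contradicts (11). If $t_1<1$, then $w$ is flat and $w'$ has lower rank, either because it is steep or by (12). Then $y\in Z_w$, contrary to (16). Hence $w'=w$ and $q((t_1-t')w)\le u/2$. We have $q(w)\ge\eta_0$, and $t'>t_1$ is possible only for flat $w$, for which $q(-w)\ge\eta_1$. Therefore $\|y-z\|=O(u)$.

Finally, choose $R\ge1$ with $A'\subset k_0+\mathscr B_R$. If $x\in A'$ violates (15), then $x+\mathscr B_u\subset A'+K$. The gauge of $A'+K$ about $k_0$ is then at most $1/(1+u/R)$ at $x$. So every point of $W_{u/(3R)}(A')$ satisfies (15).

We have shown that, for some $L$, the set $A'$ is $(Lu,u/L)$-tame for all small $u$. By Proposition 10, the same holds for $A^*=\operatorname{cl}A'$ with a larger $L$. Proposition 11 gives GDP, and it gives (10) when $H(B,A^*)$ is small. For other $B$, use $H(\operatorname{Min}B,\operatorname{Min}A^*)\le\operatorname{diam}A^*+H(B,A^*)$. □

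**Remark 18.** The order in (10) is optimal. Indeed, $\operatorname{Min}(A^*+v)=\operatorname{Min}A^*+v$, and $H(S,S+v)=\|v\|$ for every nonempty bounded set $S$.

Our last example shows that the stable approximations cannot always be chosen convex, even when the given set is convex.

**Example 19.** Let $X=\ell^1$, $f_m(x)=\sum_{i\le m}x(i)$, and $f_\infty=\lim_mf_m$. Put
$$K=\{x:f_m(x)\ge0\text{ for all }m\}.$$
The first unit vector $e_1$ is interior to $K$. Let $\Delta$ be the set of probability vectors and $\delta=1/200$. *No closed convex set $A$ with $H(A,\Delta)<\delta$ is stable, even if only closed star-shaped perturbations with GDP are allowed.*

*Proof.* Let $n\ge10^4$ be even and $\eta=1/n$. The numbers $\beta_N=\inf_{x\in A}\max_{m\le N}f_m(x)$ increase to a limit $\beta\le\delta$. Choose $N_0$ with $\beta_{N_0}>\beta-\eta$ and put
$$Y=\{x\in A:f_m(x)<\beta+\eta\text{ for }m\le N_0\}.$$
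For every $N\ge N_0$, the convex set $Y$ contains a point $x$ with $f_N(x)<2\delta$. This point is at distance less than $7\delta$ from a probability vector with finite support beyond $N$. So there are $u_1,u_2,\ldots\in\Delta$ with successive finite supports and $d(u_i,Y)<7\delta$.

For an increasing $n$-tuple $F$, let $w_F=\frac1n\sum_{i\in F}u_i$ and $m_F=\max\operatorname{supp}w_F$. Then $d(w_F,Y)<7\delta$.

*Claim.* For some $F$, every $z\in A$ with $\|z-w_F\|\le1/10$ admits $y\in A$ with
$$y\le z+4\eta e_1,\qquad f_{m_F}(y)\le f_{m_F}(z)-1/4.\tag{17}$$

Suppose that each $F$ has a counterexample $z_F$, and put $\lambda_F=f_\infty(z_F)$. Fix a free ultrafilter on $\mathbb N$. For shorter increasing tuples $G$, define $z_G$ and $\lambda_G$ by backward recursion, as the limits of $z_{(G,i)}$ (coordinatewise) and $\lambda_{(G,i)}$ along the ultrafilter. Each $z_G$ lies in $\ell^1$, and $(z_G,\lambda_G)$ lies in the coordinatewise closure of $\{(a,f_\infty(a)):a\in A\}$.

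We choose $i_1,t_1,i_2,t_2,\ldots,i_n,t_n$ in turn, and write $x_j=z_{(i_1,\ldots,i_j)}$ and $\lambda_j=\lambda_{(i_1,\ldots,i_j)}$. Given $i_j$, take $t_j\ge\max\operatorname{supp}u_{i_j}$ with $\sum_{i>t_j}|x_j(i)|\le\eta$. Then take $i_{j+1}$ so that $u_{i_{j+1}}$ is supported beyond $t_j$, $|\lambda_{j+1}-\lambda_j|\le\eta/n$, and $|f_m(x_{j+1}-x_j)|\le\eta/n$ for $m\le t_j$. With $F=(i_1,\ldots,i_n)$ and $z=z_F$, we obtain
$$|\lambda_j-f_\infty(z)|\le\eta,\qquad|f_m(x_j-z)|\le\eta\quad(m\le t_j).\tag{18}$$

There is $j\le n/2$ such that
$$f_m(z)\ge f_{t_j}(z)-\eta\quad\text{for all }m>t_j.\tag{19}$$
Otherwise start with $j=1$, take $m$ violating (19), and let $l\le n$ be the last index with $t_l<m$. The vector $w_F$ has mass at least $(l-j)/n$ on $(t_j,m]$. So $z-w_F$ has norm greater than $(l-j+1)/n$ on this interval. Repeat with $j=l+1$, as long as $j\le n/2$. The intervals are disjoint, so $\|z-w_F\|>1/2$, a contradiction.

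Fix this $j$. By (18), (19), and the choice of $t_j$, we have $x_j\le z+3\eta e_1$. Take $m_0\ge t_n$ with $|f_m(z)-f_\infty(z)|\le\eta$ for $m>m_0$. Choose successively $a_r\in A$ and $m_r>m_{r-1}$, $r=1,\ldots,8n$, such that
$$|f_m(a_r-x_j)|\le\eta/2\quad(m\le m_{r-1}),\qquad|f_m(a_r)-\lambda_j|\le\eta/2\quad(m>m_r).$$
The average $y$ of these points belongs to $A$. For each $m$, at most one $r$ escapes both estimates, and all vectors involved have norm at most $2$. Hence
$$f_m(y)\le f_m(x_j)+\eta\quad(m\le m_0),\qquad f_m(y)\le\max\{f_m(x_j),\lambda_j\}+\eta\quad(m>m_0).$$
It follows that $y\le z+4\eta e_1$. Also $f_{m_F}(y)\le f_{t_j}(z)+3\eta\le6/10+3\eta$, whereas $f_{m_F}(z)\ge9/10$. Thus $z_F$ satisfies (17). This contradiction proves the claim.

Fix $F$ as in the claim, and put $Tx=x+20\eta f_{m_F}(x)e_1$. Then $\|Tx-x\|\le40\eta$ on $A$, and (17) gives $Ty\le Tz-\eta e_1$. Consequently, a set $B_1$ with $H(B_1,T(A))<\eta/3$ has no minimal point within $1/11$ of $w_F$.

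On the other hand, take $x\in Y$ within $7\delta$ of $w_F$ and put $x_0=x-3\eta e_1$. The choice of $N_0$ gives $q(x_0-a)\ge\eta$ for every $a\in A$. By homogeneity of $q$, the point $x_0$ is strictly minimal in $[A,x_0]$. As in Proposition 11(ii), every set $B_2$ with ADP that is close enough to $[A,x_0]$ has a minimal point within $\delta$ of $x_0$, and hence within $9\delta$ of $w_F$.

By Theorem 17, $B_1$ and $B_2$ can be chosen closed and star-shaped, with GDP, and within $41\eta$ of $A$. They satisfy $H(\operatorname{Min}B_1,\operatorname{Min}B_2)\ge1/25$. Since $\eta$ is arbitrarily small, $A$ is not stable. □

**Remark 20.** We do not know whether admissibility can be dropped in nonseparable spaces, or whether the logarithm in (9) can be removed for general $C$ and $K$. The case $\operatorname{int}(C+K)=\emptyset$ is not covered.
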